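# On the efficiency of weighting in nonparametric regression under arbitrary sampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local polynomial smoothers and the Horvitz-Thompson estimator are weighted sums of the responses. We ask how much can be lost by using a weighted sum at all. The regression function lies in a Hölder ball of smoothness $\beta$ in dimension $d$, and the errors are standard normal. The $n$ design points have an arbitrary known joint distribution, over which the squared error is averaged. For fixed or independent design points, the best weighted sum is minimax up to a constant. We determine the order of the largest possible ratio of its risk to the minimax risk. For the integral of the regression function this order is $\log n$, for every $\beta$ and $d$. For the value at an interior point the ratio is bounded if $d=1$ or $\beta\le1$, and of order $\log n$ otherwise. The designs that produce the logarithm are specially constructed and depend on $n$.

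**Key Words:** Horvitz-Thompson estimator, linear smoothers, minimax risk, dependent designs, Hölder classes, conditionality.

## 1 Introduction

Is it enough to choose good weights? Suppose that we observe

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $m$ belongs to the Hölder ball $\mathcal F$ of smoothness $\beta$ and the errors are standard normal. The design $\mathbb X=(X_1,\dots,X_n)$ consists of points of $[0,1]^d$ and has a known joint distribution $\Pi$. Any dependence is allowed, so stratified, systematic and cluster samples are included. The target $\theta(m)$ is either the *total* $\int_{[0,1]^d}m$ or the value $m(x_0)$ at a given point.

A *weighted estimator* has the form

$$\sum_{i=1}^n w_i(\mathbb X)\,Y_i.\tag{2}$$

The weights may depend on the whole design and on $\Pi$, and they may be negative. This is the general linear class of Godambe (1955). It contains the estimator of Horvitz & Thompson (1952), its ratio and post-stratified versions, and every local polynomial fit whose bandwidth and weights do not depend on the responses.

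Einbeck & Augustin (2005) showed that weighting a local fit by the inverse design density can remove a leading bias term. They interpreted this as a nonparametric Horvitz-Thompson theorem, and found that it inherits the instability illustrated by Basu's (1971) elephants. Their discussion compares members of the class (2) with each other. Here we compare the best member with all estimators. Put

$$R(\Pi)=\inf_T\sup_{m\in\mathcal F}E\{T-\theta(m)\}^2,\qquad \Lambda_n=\sup_\Pi\frac{R_{\rm lin}(\Pi)}{R(\Pi)},\tag{3}$$

where $R_{\rm lin}$ is defined like $R$ with $T$ restricted to (2). As in sampling theory, the expectation includes the design.

For a fixed design, Donoho (1994) proved $R_{\rm lin}\le1.25\,R$. For a fixed design without errors, the two risks are equal by Smolyak's lemma (Bakhvalov, 1971). These results do not extend to random designs by conditioning on $\mathbb X$, because conditioning lets the least favourable function change with the sample. In (3) the function is chosen first, and the Horvitz-Thompson estimator profits from exactly this order (compare Robins & Ritov, 1997). For independent observations, moduli of continuity give bounds on the unconditional risk (Polyanskiy & Wu, 2019; Mou, Ding, Wainwright & Bartlett, 2023).

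Arbitrary designs have been studied for finite populations with bounded values and no smoothness. Chen, Valiant & Valiant (2020) computed nearly optimal weights in that setting. They found a design with risk ratio $1.004$ and conjectured that the ratio is always bounded by a small constant. Aronow & Lopatto (2026) proved that a differenced Horvitz-Thompson estimator is minimax among unbiased estimators when the inclusions are pairwise independent.

We determine the order of $\Lambda_n$ for both targets and all $\beta$ and $d$. In particular, the analogue of that conjecture for the total is false for every Hölder ball.

Section 2 states the results, and Section 3 describes the unfavourable designs informally. Section 4 draws the consequences for sampling theory, and Section 5 concludes. The assumptions and proofs are in the appendices.

## 2 Efficiency of weighted estimators

Assumptions (i) to (iii) of Appendix A hold throughout. The letters $c$ and $C$ denote positive constants that depend only on $\beta$, $d$ and $x_0$.

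### 2.1 Independent design points

We first record a standard consequence of duality. It shows that unequal selection probabilities alone do not make weighting inefficient.

**Proposition 1.** *If $X_1,\dots,X_n$ are pairwise independent, then $R_{\rm lin}(\Pi)\le24\,R(\Pi)$ for both targets. Weights of the form $w(X_i)$ achieve this bound.*

### 2.2 Estimation of the total

**Theorem 1.** *Let $\theta(m)=\int_{[0,1]^d}m$. For every $\beta>0$, $d\ge1$ and $n\ge2$,*

$$c\log n\le\Lambda_n\le C\log n.$$

The upper bound uses a shrunken Gaussian prior, a known device for comparing linear and nonlinear estimators (see Juditsky & Nemirovski, 2018). The lower bound is the main result of this paper. It holds already for Lipschitz functions on an interval.

The proof of the lower bound also applies without errors. Hence Smolyak's lemma fails by an unbounded factor for quadrature with a prescribed distribution of the nodes.

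### 2.3 Estimation at a point

**Theorem 2.** *Let $\theta(m)=m(x_0)$ with $x_0\in(0,1)^d$, and let $n\ge2$.*

*(a) If $d=1$ or $\beta\le1$, then $\Lambda_n\le C$. Moreover, one weighted estimator, which does not depend on $\Pi$, has maximal risk at most $C\,R(\Pi)$ for all $\Pi$.*

*(b) If $d\ge2$ and $\beta>1$, then $c\log n\le\Lambda_n\le C\log n$.*

The estimator in (a) is the minimax linear estimator for the observed design, treated as fixed.

## 3 Discussion of the unfavourable designs

### 3.1 A slope hidden by a sign pattern

For Theorem 2(b), probes are placed slightly above or below a line, according to one of $r$ sign patterns chosen at random. Estimating $m(x_0)$ requires the slope $\sigma$ across the line. Under pattern $j$, probe $\nu$ yields $\sigma\xi^\nu_j+e_\nu$, where $\xi^\nu_j=\pm1$ and $e_\nu$ is a bounded contribution of $m$.

A weighted sum cannot separate $\sigma$ from the correlation of $e$ with the pattern, and its mean squared error is of order $1/r$. Comparing exponential means of the two groups reduces this to $1/(r\log r)$. A few exceptional patterns are handled by a rough pilot estimate.

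### 3.2 Two interlaced grids

This construction needs a second coordinate and a derivative, so Theorem 1 requires a different one. We divide the cube into cells, each containing two interlaced grids. A random pair of indices decides which grids are observed in which cells. The resulting selection bias is, up to smaller terms, a sum of two coordinates of a vector $\gamma\in\mathbb R^r$. No weights can remove it.

Smoothness forces the two grids of a cell to give similar values, even in rare and extreme cells. We use this to show that $\gamma$ is close to a vector of observable contrasts, provided that the contrasts are tuned to $m$. The other $r-2$ coordinates of $\gamma$ can be estimated, and they serve as training data for the tuning.

## 4 Relation to sampling theory

The Horvitz-Thompson theorem selects weights within a linear class. Theorem 1 measures the cost of that class. There are designs for which no trimming, calibration or post-stratification based on the design alone comes within a constant of the minimax risk. On the other hand, suitable weights are always within a factor $C\log n$ of it.

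Theorem 2(a) covers the univariate setting of Einbeck & Augustin (2005). In maximal risk, no use of the true or estimated design density improves by more than a constant on the best weights for the observed design. This remains true for arbitrarily dependent samples and nonlinear competitors. For this target, it supports Basu's view that the selection probabilities may be ignored once the sample is drawn.

The analogy between local fitting and sampling therefore has a limit. On the line, weighting is efficient under all designs for the value of a smooth function, but not for its total.

## 5 Conclusion

For both targets and every Hölder ball, the worst-case price of weighting is either bounded or of exact order $\log n$, and Theorems 1 and 2 say which. Our constructions are artificial and their constants are poor. They do not show that the loss is appreciable for designs in common use. They do show that a constant-factor justification of weighting for totals of smooth functions must restrict the dependence between the design points.

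## A Assumptions and auxiliary results

(i) Let $p$ be the largest integer strictly below $\beta$. The norm $\|m\|_\beta$ is the maximum of the supremum norms of the partial derivatives of orders $0,\dots,p$ and the $(\beta-p)$-Hölder constants of those of order $p$, all taken on $\mathbb R^d$. We set $\mathcal F=\{m:\|m\|_\beta\le1\}$.

(ii) The errors are independent $N(0,1)$ variables, independent of $\mathbb X$.

(iii) The distribution $\Pi$ is known and does not depend on $m$.

Our estimators may use the random labels that generate $\mathbb X$. Averaging over these labels given $\mathbb X$ removes them without increasing the risk.

We also use clipping. Let $T'$ be the projection of $T$ onto $[T_0-\Delta,T_0+\Delta]$. Distinguishing whether this interval contains $\theta$ gives

$$E(T'-\theta)^2\le E\min(|T-\theta|,2\Delta)^2+4E\big[(T_0-\theta)^2\,1\{|T_0-\theta|>\Delta\}\big].\tag{4}$$

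For a finite measure $\mu$ on the cube, put $\omega(\mu)=\sup\{\theta(g):g\in\mathcal F,\ \int g^2d\mu\le1\}$.

**Lemma 1.** *There is a function $w$ with $\int w^2d\mu\le\omega(\mu)^2$ and $|\theta(g)-\int wg\,d\mu|\le\omega(\mu)$ for all $g\in\mathcal F$.*

*Proof.* We have $|\theta(g)|\le\omega(\mu)\max(\|g\|_\beta,\|g\|_{L^2(\mu)})$. Extend $\theta$ by the Hahn-Banach theorem from the diagonal to the direct sum of the two spaces. Let $w$ represent the second component. ∎

The next lemma uses Gaussian sign rounding (Nesterov, 1998), which Chen, Valiant & Valiant (2020) applied to sampling.

**Lemma 2.** *Let $b_1,\dots,b_L$ satisfy $\sum z_lb_l\in\mathcal F$ whenever $\max|z_l|\le1$. Let $v_1,\dots,v_L$ be Euclidean vectors of length at most one. Suppose that for every realization of $\mathbb X$ there is a vector $u$ such that $f=\sum(u\cdot v_l)b_l$ satisfies*

$$|u|^2\le V,\qquad\sum_if(X_i)^2\le V,\qquad|\theta(f)|\ge\vartheta.$$

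*Then $R_{\rm lin}(\Pi)\ge\vartheta^2/(\pi V)$.*

*Proof.* Given weights $w$, put $e_l=\sum_iw_ib_l(X_i)-\theta(b_l)$. Let $Z$ be a standard normal vector and $z_l=|v_l|\operatorname{sign}(v_l\cdot Z)$. Then $E(z_lZ)=\sqrt{2/\pi}\,v_l$. By Bessel's inequality, the risk averaged over $m=\sum z_lb_l$ is at least

$$\tfrac2\pi\,E\Big(\big|\sum e_lv_l\big|^2+|w|^2\Big).$$

Since $\theta(f)=\sum w_if(X_i)-u\cdot\sum e_lv_l$, the Cauchy-Schwarz inequality bounds the bracket below by $\vartheta^2/(2V)$. ∎

If $f$ vanishes at all design points, the same proof works without errors.

The third lemma transfers averages from a short list to a large probability space. It is an instance of the Hahn-Banach argument for dense models (Gowers, 2010).

**Lemma 3.** *Let $\mathcal T$ be a finite set of functions bounded by $M$ on a finite probability space $\Omega$. Let $\xi^1,\dots,\xi^N$ be independent draws from $\Omega$. With probability at least $3/4$, every $y\in[-1,1]^N$ admits a function $\tilde y:\Omega\to[-1,1]$ such that*

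$$\max_{F\in\mathcal T}\Big|\frac1N\sum_\nu y_\nu F(\xi^\nu)-E(\tilde yF)\Big|\le12M\sqrt{\frac{\log(2|\mathcal T|)}N}.$$

*Proof.* Let $\mathcal G$ be the convex hull of $\pm\mathcal T$, and put $S=\sup_{F\in\mathcal G}\{N^{-1}\sum|F(\xi^\nu)|-E|F|\}\ge0$. Symmetrization, contraction and the maximal inequality for finite classes (Boucheron, Lugosi & Massart, 2013) give $ES\le2M\sqrt{2\log(2|\mathcal T|)/N}$. By the minimax theorem,

$$\min_{\tilde y}\max_{F\in\mathcal G}\Big\{\frac1N\sum y_\nu F(\xi^\nu)-E(\tilde yF)\Big\}=\max_{F\in\mathcal G}\Big\{\frac1N\sum y_\nu F(\xi^\nu)-E|F|\Big\}\le S.$$

Markov's inequality completes the proof. ∎

## B Proof of Proposition 1 and of the logarithmic upper bounds

**Proposition 1.** Let $\mu$ be the sum of the distributions of the $X_i$, and let $\omega=\omega(\mu)$. With $w$ from Lemma 1, the estimator $\sum w(X_i)Y_i$ has absolute bias at most $\omega$. Its variance is at most $\int w^2(m^2+1)d\mu\le2\omega^2$.

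If $g\in\mathcal F$ and $\int g^2d\mu\le1$, the distributions of the data under $g$ and under $0$ have Kullback-Leibler divergence at most $1/2$. Their total variation distance is therefore at most $1/2$. The two-point bound gives $R\ge\theta(g)^2/8$, and hence $R\ge\omega^2/8$. ∎

**The bound $\Lambda_n\le C\log n$.** The argument covers both targets. For weights with $E|w|^2<\infty$, the risk is

$$\mathcal R(w,m)=E\Big\{\sum w_im(X_i)-\theta(m)\Big\}^2+E|w|^2.$$

It is convex in $w$. It is continuous in $m$ for locally uniform convergence, under which $\mathcal F$ is compact. The minimax theorem of Fan (1953) therefore gives a distribution $P$ on $\mathcal F$ with $R_{\rm lin}=\inf_w\int\mathcal R(w,m)\,dP(m)$.

Let $\bar m$ be the convolution of $m$ with a smooth, compactly supported probability density of width $n^{-C}$, so that $\sup|m-\bar m|\le1/n$. Then $\bar m\in\mathcal F$, and its derivatives up to order $p+2$ are bounded by $n^C$. Moreover,

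$$\mathcal R(w,m)\le2\mathcal R(w,\bar m)+2n^{-2}E(1+\sqrt n|w|)^2\le6\mathcal R(w,\bar m)+4n^{-2}.$$

Thus $R_{\rm lin}\le6\bar R+4n^{-2}$, where $\bar R=\inf_w\int\mathcal R(w,\bar m)\,dP$.

Let $G$ be the centred Gaussian process with the smooth covariance $\int\bar m(x)\bar m(x')\,dP$. Its Hölder norm on $[-1,2]^d$ is a supremum of Gaussian variables of variance at most one. These are the derivatives of order at most $p$ and, for $|k|=p$ and unit vectors $e$, the quotients

$$\frac{\partial^kG(x+te)-\partial^kG(x)}{t^{\beta-p}}=t^{p+1-\beta}\int_0^1\partial_e\partial^kG(x+ute)\,du.$$

In $L^2$, these variables are Hölder continuous in $(x,e,t)$, with a fixed exponent and constant $n^C$. Their covering numbers at radius $\epsilon\le1$ are therefore at most $(n/\epsilon)^C$.

Multiply $G$ by a fixed smooth cutoff supported in $[-1,2]^d$ and equal to one on $[0,1]^d$. Dudley's entropy bound and Gaussian concentration (Boucheron, Lugosi & Massart, 2013) show that $G/L\in\mathcal F$ with probability at least $1-n^{-4}$, where $L=C\sqrt{\log n}\ge1$.

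Under the prior $G/L$, the posterior mean has the form (2), so the Bayes risk is at least $\bar R/L^2$. In the definition of $R$, estimators may be restricted to $[-1,1]$. The event $G/L\notin\mathcal F$ then contributes at most $Cn^{-2}$ to their Bayes risk. Hence $\bar R\le L^2(R+Cn^{-2})$. Constant regression functions show that $R\ge c/n$, and the bound follows. ∎

## C Proof of Theorem 2

### C.1 Part (a)

Translate $x_0$ to $0$. Let $\chi$ be smooth with $0\le\chi\le1$, equal to one for $|x|\le1/2$ and zero for $|x|\ge1$. Polynomials in this proof have degree at most $p$, so they are constants if $\beta\le1$. Write $\|\sum a_kx^k\|_{(h)}=\max_k|a_k|h^{k-\beta}$.

Fix $\mathbb X$ and put $\omega=\omega(\sum\delta_{X_i})$. Choose $g\in\mathcal F$ with $\sum g(X_i)^2\le1$ and $g(0)\ge\omega/2$. The function

$$\lambda(h)=\min_{\|Q\|_{(h)}=1}\sum_i\chi(X_i/h)^2Q(X_i)^2$$

is continuous and tends to zero as $h\to0$. If $\lambda(1)<1$, take $h=1$. Otherwise take $h\le1$ with $\lambda(h)=1$. Let $Q$ be a minimizer. We claim that some polynomial $P$ satisfies

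$$P(0)=g(0),\qquad|g(x)-P(x)|\le C|Q(x)|\quad\text{for }|x|\le h.\tag{5}$$

If $\beta\le1$, then $|Q|=h^\beta$, and $P=g(0)$ works.

If $d=1$, let $z_1,\dots,z_q$ be the complex roots of $Q$ of modulus at most $2h$. The modulus of every other linear factor of $Q$ varies by at most a factor three on $[-h,h]$. Since $\sup_{[-h,h]}|Q|\ge ch^\beta$, we get $|Q(x)|\ge ch^{\beta-q}\prod|x-z_l|$ on that interval.

Put $t_l=\operatorname{Re}z_l$ for $l\le q$, and $t_l=0$ for $q<l\le p$. Let $P$ be the Hermite interpolant of $g$ at $t_1,\dots,t_p,0$. In terms of divided differences,

$$g(x)-P(x)=\big(g[t_1,\dots,t_p,x]-g[t_1,\dots,t_p,0]\big)\prod_{l=1}^p(x-t_l).$$

The bracket is a difference of two values of $g^{(p)}/p!$ on $[-2h,2h]$, so it is $O(h^{\beta-p})$. This proves (5).

From (5) we obtain $\sum\chi(X_i/h)^2P(X_i)^2\le C$. If $\lambda(h)=1$, this gives $\|P\|_{(h)}\le C$. If $h=1$, the same bound follows directly from (5). Choose a power of two $h'\in(h/4,h/2]$ and set $f=P\chi(\cdot/h')$. Then

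$$f(0)\ge\omega/2,\qquad\sum f(X_i)^2\le C.\tag{6}$$

Now consider the prior

$$m(x)=c_0\sum_{b\in\{1/2,1/4,\dots\}}\ \sum_{k=0}^p\eta_{b,k}\,b^\beta(x/b)^k\chi(x/b),$$

where the $\eta_{b,k}$ are independent with density $\cos^2(\pi\eta/2)$ on $[-1,1]$. This prior does not depend on $\mathbb X$.

The series of derivatives up to order $p$ converge uniformly. The derivatives of order $p+1$ of the terms at scale $b$ vanish outside $b/2\le|x|\le b$, so their sum is $O(c_0|x|^{\beta-p-1})$. Integration along segments shows that $m\in\mathcal F$ for small $c_0$.

Adding $f$ to $m$ shifts the coefficients at scale $h'$ by a vector $u$ with $|u|\le C$. The van Trees inequality in direction $u$ (Gill & Levit, 1995), together with (6), gives for every estimator

$$E\big[\{T-m(0)\}^2\mid\mathbb X\big]\ge\frac{f(0)^2}{\sum f(X_i)^2+\pi^2|u|^2}\ge c\,\omega^2.$$

By Lemma 1, the minimax linear risk for the fixed design $\mathbb X$ is at most $2\omega^2$. The corresponding weights minimize a jointly continuous, strongly convex function, so they are continuous in $\mathbb X$. Integrating both bounds with respect to $\Pi$ proves (a). ∎

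### C.2 The lower bound in part (b)

Let $r$ be a large integer, and put $N=r^7$, $h=r^{-1/\min(\beta-1,1)}$ and $\delta=h/N$.

Apply Lemma 3 to the uniform distribution on $\{\pm1\}^r$, with $\mathcal T$ consisting of $1$ and the coordinates. Fix $\xi^1,\dots,\xi^N$ for which its conclusion holds and all coordinate averages are $O(r^{-3})$. Hoeffding's inequality shows that such a list exists.

**Design.** Translate so that $x_0=(0,h,0,\dots,0)$, and use only the first two coordinates. Draw $j$ uniformly from $\{1,\dots,r\}$. For each $\nu\le N$, observe

- $p+1$ equidistant reference points spanning $[(\nu-1)\delta,(\nu-\frac12)\delta]\times\{0\}$;
- the probe $(x_\nu,\delta^\beta\xi^\nu_j)$, where $x_\nu=(\nu-\frac14)\delta$.

Replicate each of these points $r^C$ times, so that all averaged errors are at most $\delta^\beta/r$ outside an event of probability $r^{-2}$. Also take $\lceil r/h^2\rceil$ observations at $x_0$. The sample size is at most a fixed power of $r$. Any further observations are placed at the origin.

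**Weighted estimators.** Let $b_0$ be a fixed smooth, compactly supported function of the second coordinate, equal to $c_0$ times that coordinate near zero. For $\nu\ge1$, let $b_\nu$ be the function $c_0\delta^\beta b((\cdot-x_\nu)/\delta)$ of the first coordinate. Here $b$ is smooth, supported in $(-\frac14,\frac14)$, and $b(0)=1$. For small $c_0$, these functions satisfy the first condition of Lemma 2.

In $\mathbb R\oplus\mathbb R^r$, take $v_0=(1,0)$, $v_\nu=(0,-\xi^\nu/\sqrt r)$ and $u=(1,\sqrt r\,\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector. Then $f(x_0)=c_0h$, and $f$ vanishes at all other design points. Lemma 2 with $V=r+1$ gives $R_{\rm lin}\ge ch^2/r$.

**A better estimator.** Extrapolate the $\nu$th set of reference values to $(x_\nu,0)$ by a polynomial of degree $p$. Subtract the result from the probe value and divide by $\delta^\beta$. Outside the exceptional event, Taylor's theorem shows that this gives

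$$D_\nu=\sigma\xi^\nu_j+e_\nu+O(1/r).$$

Here $\sigma=\partial_2m(0)$, and $e_\nu$ is the scaled extrapolation error. It satisfies $|e_\nu|\le C_0$ and does not depend on $j$. We also have $m(x_0)=m(0)+h\sigma+O(h/r)$.

With $\lambda=(\log r)/(2C_0)$, put

$$\hat\sigma=\frac1{2\lambda}\log\frac{\sum_{\xi^\nu_j=1}e^{\lambda D_\nu}}{\sum_{\xi^\nu_j=-1}e^{\lambda D_\nu}},\qquad a=\frac{\sum_\nu\xi^\nu e^{\lambda e_\nu}}{\sum_\nu e^{\lambda e_\nu}}\in\mathbb R^r.$$

Then $\hat\sigma=\sigma+\lambda^{-1}\operatorname{artanh}a_j+O(1/r)$.

The numbers $y_\nu=e^{\lambda(e_\nu-C_0)}$ lie in $[1/r,1]$. Apply Lemma 3 to $2y-1$ and normalize. This gives a distribution on $\{\pm1\}^r$ with density at most $2r$ relative to the uniform one, whose mean $\tilde a$ satisfies $\tilde a_i=a_i+O(r^{-2})$.

We now use the usual argument for the level-one inequality (O'Donnell, 2014). Jensen's inequality under that distribution gives

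$$|\tilde a|^2\le\log Ee^{\tilde a\cdot\xi}\le\log(2r)+|\tilde a|^2/2.$$

Hence $|a|^2\le C\log r$. The indices with $|a_j|\le\frac12$ contribute $O(1/(r\log r))$ to the mean squared error of $\hat\sigma$. There are at most $C\log r$ other indices.

Let $T$ be the average response at the origin plus $h\hat\sigma$. Clip it around the average response $T_0$ at $x_0$, with $\Delta=hr^{-1/4}$. By (4), the other indices contribute $O(h^2r^{-3/2}\log r)$. The exceptional event and the tail of $T_0$ contribute $O(h^2r^{-2})$. Thus $R\le Ch^2/(r\log r)$.

For large $n$, take $r$ to be a small fixed power of $n$. For bounded $n$, use $\Lambda_n\ge1$. ∎

## D Proof of the lower bound in Theorem 1

Sections D.1 to D.3 solve an estimation problem on a product space. Sections D.4 and D.5 realize that problem in model (1).

### D.1 Types

For a large integer $K$, put

$$s=K^{-\beta},\quad\kappa=\sqrt{1-s^2},\quad r=\lceil e^{A/s^2}\rceil,\quad\tau=r^{-1/16},\quad\Delta=r^{-1/5}.$$

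The letter $B$ denotes bounds of the form $e^{C/s^2}$, with $C$ independent of $A$. Only finitely many such bounds occur. We fix $A$ so large that each term of the form $Br^{-c}$ below is at most $s^2$.

A *letter* is a pair $(a^0,a^1)$ of signs with $P(a^0=1)=2/3$. With probability $\kappa$ we set $a^1=a^0$. Otherwise $a^1$ is an independent copy of $a^0$. Thus $P(a^0\ne a^1)\le s^2$.

For $l=0,1$, let $\alpha^l$ be $a^l$ standardized to mean zero and variance one, and let $\zeta^l=(\alpha^{1-l}-\kappa\alpha^l)/s$. Then

$$E(\zeta^l\mid a^l)=0,\qquad E(\zeta^l)^2=1,\qquad|\zeta^l|\le3/s,\qquad\zeta^1=s\alpha^0-\kappa\zeta^0.\tag{7}$$

A *type* $\xi=(\xi_1,\dots,\xi_r)$ consists of $r$ independent letters. Let $\Omega$ be the space of types and $\langle\cdot,\cdot\rangle$ its $L^2$ inner product. Write $E_i$ for integration over letter $i$.

Fix functions $y^0,y^1,y^2$ on $\Omega$ with

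$$|y^0|\le1,\qquad|y^1-y^0|\le s,\qquad|y^2-y^0|\le s.\tag{8}$$

Let $F=\sum_SF_S$ denote the orthogonal Hoeffding decomposition, where $F_S=\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_iF$. Define

$$\|F\|_+^2=\sum_S(1+|S|)^2\|F_S\|^2,\qquad H_{ij}^2=\sum_{S\ni i,j}\frac{\|y^0_S\|^2+\|y^1_S\|^2}{(1+|S|)^2},\qquad H_i=H_{ii}.$$

Counting pairs and applying the Cauchy-Schwarz inequality give, for $l=0,1$,

$$\sum_{i,j}H_{ij}^2\le C,\qquad|\langle y^l,F\rangle|\le H_{ij}\|F\|_+\quad\text{if }E_iF=E_jF=0.\tag{9}$$

Each $E_i$ is a contraction for $\|\cdot\|_+$. Multiplication by a function $\phi$ of two letters has norm at most $3\sup|\phi|$. Indeed, it commutes with the decomposition in the other letters, and omitting two indices changes $1+|S|$ by at most a factor three.

For a pair of functions $W=(W^0,W^1)$, put $\|W\|_+^2=\|W^0\|_+^2+\|W^1\|_+^2$ and

$$\gamma_i=\langle y^0,\alpha^0_i\rangle,\qquad D_i(W)=\sum_{l=0}^1\langle y^l,\zeta^l_iE_iW^l\rangle,\qquad\rho(W)=\gamma-D(W)\in\mathbb R^r.$$

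By (9),

$$|\gamma_i|\le CH_i,\qquad|D_i(W)|\le BH_i\|W\|_+.\tag{10}$$

### D.2 Existence of a good correction

Let $\varphi$ be the standard normal density, and let $\chi$ now be a smooth probability density supported in $[-1,1]$. Put

$$q(v)=\frac{s\chi(sv)}{\varphi(v)},\qquad Q(v)=\frac1{\varphi(v)}\int_{-\infty}^v\{s\chi(su)-\varphi(u)\}\,du.$$

Both functions and their first three derivatives are bounded by $B$. For $|v|>1/s$, this follows from $|Q(v)|=\int_0^\infty e^{-|v|u-u^2/2}du$. Differentiation gives

$$vQ-Q'=1-q,\qquad vq-q'=-s^2\chi'(sv)/\varphi(v).\tag{11}$$

For a unit vector $t\in\mathbb R^r$ with $\|t\|_\infty\le\tau$, let $g=\sum t_i\alpha^0_i$ and $v=\sum t_i\zeta^0_i$. Define

$$W_t^0=gQ(v)+\kappa q(v)/s,\qquad W_t^1=q(v)/s.$$

**Lemma 4.** *Under (8), $\|W_t\|_+\le B$ and $t\cdot\rho(W_t)\le Cs$.*

*Proof.* Let $F(g,v)$ be either component of $W_t$. Its derivatives up to order three are bounded by $B(1+|g|)$. The mean value theorem gives

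$$\|(1-E_i)F\|\le B|t_i|,\qquad\|(1-E_i)(1-E_j)F\|\le B|t_it_j|\quad(i\ne j).$$

Summing the squares and using $(1+|S|)^2=1+3|S|+2\binom{|S|}2$ proves the first claim.

By Taylor's theorem,

$$E_iF=F-t_i(\alpha_i^0\partial_gF+\zeta_i^0\partial_vF)+O\{Bt_i^2(1+|g|)\}.$$

The sums $\sum t_i^2(\alpha_i^0)^2$, $\sum t_i^2(\zeta_i^0)^2$ and $\sum t_i^2\alpha_i^0\zeta_i^0$ have means $1,1,0$ and standard deviations at most $B\tau$. Therefore, up to errors of $L^1$ norm $B\tau$,

$$\sum t_i\alpha_i^0E_iF=gF-\partial_gF,\qquad\sum t_i\zeta_i^0E_iF=vF-\partial_vF.$$

Put $M=s\{g\chi(sv)+\kappa\chi'(sv)\}/\varphi(v)$. By (7) and (11), with errors of the same size,

$$\sum t_i\zeta_i^0E_iW_t^0=g-M,\qquad\sum t_i\zeta_i^1E_iW_t^1=M.$$

Since $t\cdot\gamma=\langle y^0,g\rangle$, it follows that

$$t\cdot\rho(W_t)\le\langle y^0-y^1,M\rangle+B\tau\le sE|M|+B\tau.$$

Choose a fixed smooth, compactly supported function $\tilde\chi\ge\chi+|\chi'|$. Then

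$$|M|\le(1+g^2)^{1/2}\,s\tilde\chi(sv)/\varphi(v).$$

For independent standard normal $g$ and $v$, the right side has expectation at most $C$. Its third derivatives are bounded by $B(1+|g|)$.

Following Lindeberg, replace the pairs $(\alpha_i^0,\zeta_i^0)$ one at a time by standard normal pairs. The first two moments agree, so the expectation changes by at most $B\sum|t_i|^3\le B\tau$. Thus $E|M|\le C$. ∎

Let $\Theta$ be a $\tau$-net in the set of these vectors $t$, with $|\Theta|\le(3/\tau)^r$. Let $\mathcal W$ be the convex hull of $\{W_t:t\in\Theta\}$. This set does not depend on the functions $y^l$. On $\mathbb R^r$, use the norm

$$|z|_*=\min_{z=z'+z''}\big(|z'|+\tau^2\|z''\|_1\big)=\max\{t\cdot z:|t|\le1,\ \|t\|_\infty\le\tau^2\}.$$

By (10), $|\rho(W)|\le B$ on $\mathcal W$. Consider any $t$ in the last maximum.

- If $|t|<\tau$, then $t\cdot\rho(W)\le B\tau$ for all $W\in\mathcal W$.
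- Otherwise $t/|t|$ is within $\tau$ of some $t'\in\Theta$, and Lemma 4 gives $t\cdot\rho(W_{t'})\le Cs+B\tau$.

Since $\rho$ is affine, the minimax theorem yields $\min_{\mathcal W}|\rho(W)|_*\le Cs$.

Let $W^*$ minimize $|\rho(W)|_*+\tau\|W\|_+^2$ over $\mathcal W$. The penalty is at most $B\tau$, so

$$|\rho(W^*)|_*\le Cs.\tag{12}$$

### D.3 Estimation of the correction

Draw an ordered pair $(j,k)$ of distinct indices uniformly. For $l=0,1$, put $O^l=\{a^l_j\ne a^l_k\}$, and put $O^2=O^0\cap O^1$. Suppose that $y^l$ is observed on $O^l$, for $l=0,1,2$. We estimate $\langle y^2,1\rangle$.

Let $o^l=1_{O^l}/P(O^l)$. These functions are bounded by $3$ for small $s$. Direct calculation gives $E(o^0\mid\xi_j)=1-\alpha_j^0/\sqrt8$, and likewise for $k$. Hence (9) implies

$$\langle y^0,o^0\rangle=\langle y^0,1\rangle-(\gamma_j+\gamma_k)/\sqrt8+O(H_{jk}).\tag{13}$$

The following quantities are observable:

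$$\hat\gamma_i=\langle y^0,o^0\alpha_i^0\rangle\,1\{i\ne j,k\},\qquad\hat D_i(W)=\sum_{l=0}^1\Big\langle y^l,\frac{o^l}{E(o^l\mid\xi_i)}\,\zeta_i^l\,E_iE_jE_kW^l\Big\rangle.$$

Uniformly on $\mathcal W$,

$$\begin{aligned}|\hat D_i(W)-D_i(W)|&\le BH_{jk}&&\text{for }i\in\{j,k\},\\|\hat\gamma_i-\gamma_i|+|\hat D_i(W)-D_i(W)|&\le B(H_{ij}+H_{ik})&&\text{for all }i.\end{aligned}\tag{14}$$

To see this, let $F$ be the function paired with $y^l$ in $\hat D_i-D_i$. It satisfies $\|F\|_+\le B$.

If $i\in\{j,k\}$, then (7) and the normalization give $E_jF=E_kF=0$, and (9) applies. Otherwise $E_iF=E_jE_kF=0$. In that case apply (9) to $(1-E_j)F$ with the pair $(i,j)$, and to $E_jF$ with the pair $(i,k)$. The same argument treats $\hat\gamma_i$ for $i\ne j,k$, and (10) treats its two remaining coordinates.

Put $\hat\rho=\hat\gamma-\hat D$, and let $\hat W$ minimize $|\hat\rho(W)|_*+\tau\|W\|_+^2$ over $\mathcal W$. Our estimator is

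$$T=\langle y^0,o^0\rangle+\frac{\hat D_j(\hat W)+\hat D_k(\hat W)}{\sqrt8}+\langle y^2-y^0,o^2\rangle.\tag{15}$$

For use in D.5, we allow every observed inner product to have an error of at most $Cr^{-2}$, provided that $\hat D$ remains affine in $W$. By (14) and (9),

$$\sup_{\mathcal W}|\hat\rho-\rho|\le\eta:=B\Big\{\sum_i(H_{ij}^2+H_{ik}^2)\Big\}^{1/2}+Cr^{-3/2},\qquad E\eta^2\le B/r.$$

For the rest of D.3, expectations refer to $(j,k)$.

Strong convexity gives $\tau\|\hat W-W^*\|_+^2\le2\eta$, as in the stability argument of Bousquet & Elisseeff (2002). Combining this with (10), (13) and (14), we obtain

$$\begin{aligned}|T-\langle y^2,1\rangle|\le{}&|\rho_j(W^*)|+|\rho_k(W^*)|+|\langle y^2-y^0,o^2-1\rangle|\\&+BH_{jk}+B(H_j+H_k)(\eta/\tau)^{1/2}+Cr^{-2}.\end{aligned}$$

We bound the second moment of each term after truncation at $2\Delta$.

1. By (12), $\rho(W^*)=z'+z''$ with $|z'|\le Cs$ and $\|z''\|_1\le C\tau^{-2}$. These vectors do not depend on $(j,k)$. The first two terms therefore contribute at most $C(s^2+\Delta\tau^{-2})/r$.

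2. The function $o^2-1$ has components only on $\{j\}$, $\{k\}$ and $\{j,k\}$. By orthogonality, the third term contributes at most $C\|y^2-y^0\|^2/r\le Cs^2/r$.

3. By (9), the fourth and last terms contribute at most $Br^{-2}$.

4. For the fifth term, use $\min(x,2\Delta)^2\le(2\Delta)^{2/3}x^{4/3}$ and Hölder's inequality. Its contribution is at most
$$B(\Delta/\tau)^{2/3}(EH_j^2)^{2/3}(E\eta^2)^{1/3}\le B(\Delta/\tau)^{2/3}/r.$$

Both $\Delta\tau^{-2}$ and $\Delta/\tau$ are negative powers of $r$. By the choice of $A$,

$$E\min\big(|T-\langle y^2,1\rangle|,2\Delta\big)^2\le Cs^2/r.\tag{16}$$

### D.4 The design

Divide $[0,1]^d$ into $N=r^{9d}$ cells of side $\ell=r^{-9}$.

Let $\mathcal T$ consist of the constant $1$ and all functions paired with a $y^l$ in $\hat\gamma_i$, in $\hat D_i(W_t)$, and in the first and last terms of (15). Here $i,j,k$ and $t\in\Theta$ take all their values. These functions are bounded by $B\sqrt r\le r$, and $\log(2|\mathcal T|)\le r^2$. The error in Lemma 3 is thus at most $r^{-2}$.

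Fix an assignment of a type $\xi^\nu$ to each cell $\nu$ such that

- the conclusion of Lemma 3 holds;
- every type has at most $2s^2r$ indices with $a_i^0\ne a_i^1$;
- every $a_i^l$ has average at least $1/4$ over the cells.

For independently drawn types, the last two properties hold with probability tending to one, by the Chernoff and Hoeffding inequalities. Such an assignment therefore exists.

Take two tensor-product quadrature rules on the unit cube, both exact for polynomials of degree $p$. Rule $0$ has its nodes in $[0,\frac13]^d$, and rule $1$ has its nodes in $[\frac12,\frac23]^d$.

In a given cell, let $I$ be the mean of $m$. Let $I^l_J$ be its approximation by rule $l$ applied on $J^d$ equal subcubes. Taylor's theorem gives $|I^l_J-I|\le C_1(\ell/J)^\beta$. With $U=2C_1\ell^\beta$, the cell values

$$y^0=\frac{I^0_K-I^0_1}U,\qquad y^1=\frac{I^1_K-I^0_1}U,\qquad y^2=\frac{I-I^0_1}U$$

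satisfy (8). The total is the average over the cells of $I_1^0+Uy^2$.

Draw $(j,k)$ as in D.3. Independently, draw $\lceil\sqrt r\rceil$ pilot cells uniformly with replacement. Observe

- the nodes of $I_1^0$ in every cell;
- the nodes of $I_K^l$ in every cell with type in $O^l$, for $l=0,1$;
- the nodes of $I^0_J$, with $J=\lceil r^{3/\beta}\rceil$, in the pilot cells and in every cell with type in $O^2$.

Replicate each node $r^C$ times. For large enough $C$, outside an event of probability $r^{-2}$, this measures $y^l$ on $O^l$, for $l=0,1,2$, with error at most $r^{-3}$. The same holds for $y^2$ in the pilot cells. The cell average of $I_1^0$ is measured with mean squared error at most $U^2r^{-2}$.

The sample size is at most a fixed power of $r$. Any further observations are placed at the origin.

### D.5 Comparison of the risks

**Unrestricted estimators.** Compute (15) with each inner product replaced by the corresponding average over the cells, using the measured values.

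To analyze this estimator, apply Lemma 3 to $y^0$, $(y^1-y^0)/s$ and $(y^2-y^0)/s$. This produces functions on $\Omega$ that satisfy (8) and do not depend on $(j,k)$. Outside the exceptional event, their inner products agree with the computed averages up to $Cr^{-2}$, uniformly on $\mathcal W$. The mean of the third function agrees with the cell average of $y^2$ to the same accuracy. Thus (16) applies.

Clip the result around the pilot mean $T_0$, with half-width $\Delta$. Hoeffding's inequality and Gaussian tails bound the last term of (4) by $C\exp(-cr^{1/10})$. The exceptional event contributes $O(r^{-2})$. Multiplying by $U$ and adding the measured average of $I_1^0$ gives

$$R(\Pi)\le C\ell^{2\beta}s^2/r.\tag{17}$$

**Weighted estimators.** Let $b\ge0$ be a nonzero smooth function supported in $(\frac12,1)^d$. Let $\psi:\mathbb R\to[0,1]$ be smooth with period one, zero on $[0,\frac13]$ and one on $[\frac12,\frac23]$. In the local coordinates $z\in[0,1]^d$ of cell $\nu$, put

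$$b_\nu=c_0\ell^\beta b(z),\qquad b'_\nu=c_0\ell^\beta s\,b(z)\psi(Kz_1).$$

Their derivatives of order $i\le p+1$ are $O(\ell^{\beta-i})$ and $O((\ell/K)^{\beta-i})$, respectively. Functions from different cells have disjoint supports. For small $c_0$, they therefore satisfy the first condition of Lemma 2.

Let $a^l(\nu)\in\{\pm1\}^r$ be the sign vectors of $\xi^\nu$, and let $\mathbf e_\nu,\mathbf e'_\nu$ form an orthonormal basis of $\mathbb R^{2N}$. The vectors

$$v_\nu=\frac13\Big(\frac{a^0(\nu)}{\sqrt r},\ \mathbf e_\nu\Big),\qquad v'_\nu=\frac13\Big(\frac{a^1(\nu)-a^0(\nu)}{s\sqrt r},\ \mathbf e'_\nu\Big)$$

have length at most one.

Let the first component of $u$ have entries $3\sqrt r$ at $j$ and $k$, and zero elsewhere. Choose its second component, supported on the pilot cells, so that $u\cdot v_\nu=u\cdot v'_\nu=0$ for those cells. Then $|u|^2\le18r+C\sqrt r/s^2\le19r$.

The function $f$ of Lemma 2 vanishes on the pilot cells. On every other cell it equals

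$$c_0\ell^\beta b(z)\big[(a^0_j+a^0_k)\{1-\psi(Kz_1)\}+(a^1_j+a^1_k)\psi(Kz_1)\big].$$

It vanishes at every design point:

- The factor $b$ vanishes at the origin and at the nodes of $I_1^0$.
- At the nodes of $I_K^l$, the bracket equals $a_j^l+a_k^l$, which is zero on $O^l$.
- On $O^2$, the bracket vanishes identically.

Every $a_i^l$ has average at least $1/4$, and the pilot cells form a vanishing fraction of all cells. Hence $\int f\ge c\ell^\beta$, and Lemma 2 gives

$$R_{\rm lin}(\Pi)\ge c\ell^{2\beta}/r.\tag{18}$$

By (17) and (18), the risk ratio is at least $cK^{2\beta}$. The construction needs at most $\exp(CK^{2\beta})$ observations. For large $n$, take the largest $K$ for which this number does not exceed $n$. This gives $\Lambda_n\ge c\log n$. For bounded $n$, use $\Lambda_n\ge1$. ∎
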